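# A Cube-Root Law for Random Scaling Inference in Distributed Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the random scaling confidence interval for the distributed ε-greedy stochastic gradient algorithm of Yan and Liu is valid uniformly over the reward model, and which critical value would make it so. We show that the worst-case asymptotic coverage of any fixed critical value tends to zero with the exploration rate ε. At every fixed level, the smallest uniformly valid critical value has order $\varepsilon^{-1/3}$. Over all policies that give each of $K$ arms probability at least $\varepsilon/K$, it is asymptotic to $h_*^{-1}(K/\varepsilon)^{1/3}\log(1/\alpha)$ as $\varepsilon$ and the level $\alpha$ tend to zero, with an explicit constant $h_*^{-1}\approx2.63$. The unmodified ε-greedy policy already forces a constant of about $2.50$. The upper bound is a tail inequality for the random scaling statistic of an arbitrary continuous martingale with bounded variance ratio. The lower bound follows from an explicit limit law that involves a stable variable of index $1/4$.

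**Key words.** Distributed contextual bandit, random scaling, uniform coverage, ε-greedy, controlled martingales

## 1 Introduction

A contextual bandit algorithm uses past rewards to decide which arm to pull next, so confidence intervals computed from its data must allow for feedback. Chen et al. [4] combine the ε-greedy policy with inverse probability weighted stochastic gradient descent (SGD) and construct plug-in intervals. Chen et al. [5] treat general weighting schemes. Yan and Liu [22] consider a network of agents and replace the plug-in variance by random scaling, which needs no exchange of gradients or Hessians. Random scaling goes back to Kiefer et al. [15] and was brought to SGD by Lee et al. [17]; see [6] for a recent extension. It divides the error of the averaged iterate by the fluctuation of the path of averages, and its two-sided 5% critical value is $6.747$ [1].

These guarantees concern one fixed model, in which the policy settles down; Guo and Xu [7] make such policy convergence an explicit condition. When two arms are nearly tied, the policy need not settle within the horizon. Zhang et al. [23] show that least squares is then not uniformly asymptotically normal, and Hadad et al. [9] exhibit non-normal behavior of weighted means. Kuang and Wager [16] derive diffusion limits for gaps of order $T^{-1/2}$, a scaling that we also use.

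For random scaling, the effect of a changing variance has been studied when the change is deterministic. Li et al. [18] obtain time-changed Brownian limits for local SGD, and Casini [3] shows that fixed-bandwidth statistics lose pivotality under nonstationarity. For variances chosen adaptively, Peng and Zhou [19] study the size of the ordinary $t$-test. Gurel-Gurevich et al. [8] and Armstrong and Zeitouni [2] study how far the terminal value of a martingale can be concentrated.

In the algorithm of [22], the same path of averages steers the policy and calibrates the interval. We ask how much this feedback can distort the interval. To our knowledge, neither its worst-case coverage nor a uniformly valid critical value was known. Our contributions are as follows.

- We bound the tail of the random scaling statistic for every continuous martingale whose variance rate stays in $[1,R]$. The bound decays exponentially on the scale $R^{1/3}$, and its exponent is sharp as $R\to\infty$. It yields a critical value that is valid for all adaptive policies, with $R=K/\varepsilon-K+1$ (Theorem 3.1).

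- We show that the ε-greedy policy reaches this scale when one arm is slightly worse than a known standard. We find the limit law of the statistic divided by $R^{1/3}$. In particular, the worst-case coverage of the usual 95% interval tends to zero with $\varepsilon$ (Theorem 3.2).

- We determine the smallest uniformly valid critical value, including its leading constant, and show that ε-greedy is within about 5% of the least favorable policy (Theorem 3.3).

Section 2 describes the algorithm and reduces the problem to martingales. Section 3 proves the upper and lower bounds. Section 4 evaluates the constants.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{L^2}$ for the root mean square of a random vector, and $\Rightarrow$ for convergence in distribution. The quadratic variation of a continuous martingale $N$ is $\langle N\rangle$. The constant $C$ may change from line to line.

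## 2 Problem Setting and Algorithm

There are $n\ge1$ agents and $K\ge2$ arms. In round $t$, agent $i$ draws a fresh context $x_{i,t}$ and pulls arm $a$ with probability $\pi_{i,t-1}(a\mid x_{i,t})$. It receives a reward $y_{i,t}$ whose law depends only on $i$, the context and the arm, and whose mean is $\mu_i(a,x_{i,t};\beta^*)$ with $\beta^*\in\mathbb R^d$. The policies $\pi_{i,t-1}$ are determined by the history $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the triples $o_{i,t}=(x_{i,t},a_{i,t},y_{i,t})$ are independent across agents.

Let $\mathbb E^r$ denote expectation when the arm is uniform. For loss functions $\ell_i$, put $L_i(\beta)=\mathbb E^r\ell_i(\beta;O_i)$ and $L=\sum_iL_i$. For $\varepsilon\in(0,1]$, set

$$\pi_-=\frac\varepsilon K,\qquad \pi_+=1-\varepsilon+\frac\varepsilon K,\qquad R=\frac{\pi_+}{\pi_-}=\frac K\varepsilon-K+1 .$$

A policy is *ε-exploring* if all its probabilities are at least $\pi_-$, and hence at most $\pi_+$. It *favors* an arm if it gives that arm probability $\pi_+$. The ε-greedy policy favors an arm that maximizes $\mu_i(a,x_{i,t};\bar\beta_{i,t-1})$.

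**Algorithm 1** (the algorithm of [22], with a general policy). At each agent $i$, for $t=1,\dots,T$:

1. Observe $x_{i,t}$, draw $a_{i,t}$ from $\pi_{i,t-1}(\cdot\mid x_{i,t})$ and observe $y_{i,t}$.
2. Form $g_{i,t}(\beta)=\nabla\ell_i(\beta;o_{i,t})/\{K\pi_{i,t-1}(a_{i,t}\mid x_{i,t})\}$.
3. Set $\beta_{i,t}=\sum_jm_{ij}\beta_{j,t-1}-\gamma_tg_{i,t}(\beta_{i,t-1})$ and $\bar\beta_{i,t}=t^{-1}\sum_{k=1}^t\beta_{i,k}$.

For a unit vector $w$, define

$$C_{i,t}=\sum_{k=1}^tw^\top(\beta_{i,k}-\beta^*),\qquad D_{i,T}^2=\frac1T\sum_{t=1}^T\Big(C_{i,t}-\frac tTC_{i,T}\Big)^2,\qquad \mathcal T_{i,T}=\frac{C_{i,T}}{D_{i,T}} .$$

The quantity $D_{i,T}$ does not involve $\beta^*$. The random scaling interval is $w^\top\bar\beta_{i,T}\pm cD_{i,T}/T$, and it misses $w^\top\beta^*$ when $|\mathcal T_{i,T}|>c$.

To study uniform validity, we let the model and the policy depend on $T$. An *experiment* is such a sequence, with fixed $d$, $w$ and initial values, that uses ε-exploring policies and satisfies the following assumptions.

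**Assumption 2.1.** *There are constants $\mu,C>0$, independent of $T$, such that:*

*(i) $\|\beta^*\|\le C$, $\nabla L_i(\beta^*)=0$ for all $i$, and $L$ is $\mu$-strongly convex. With $U=\nabla^2L(\beta^*)$, we have $\|\nabla L(\beta)-U(\beta-\beta^*)\|\le C\|\beta-\beta^*\|^2$.*

*(ii) $\nabla L_i=\mathbb E^r\nabla\ell_i$, $\ \mathbb E^r\|\nabla\ell_i(\beta;O_i)-\nabla\ell_i(\beta';O_i)\|^2\le C\|\beta-\beta'\|^2$, and $\mathbb E^r\|\nabla\ell_i(\beta^*;O_i)\|^4\le C$.*

*(iii) $\varsigma^2:=(K\pi_+)^{-1}\sum_i\mathbb E^r\{w^\top U^{-1}\nabla\ell_i(\beta^*;O_i)\}^2\ge1/C$.*

**Assumption 2.2.** *The matrix $\mathbf M=[m_{ij}]$ is fixed and doubly stochastic, with $\|\mathbf M-\mathbf 1\mathbf 1^\top/n\|\le1-\rho$ for some $\rho\in(0,1]$. The learning rate is $\gamma_t=m_0(t+m_1)^{-\kappa}$ with fixed $m_0,m_1>0$ and $\kappa\in(1/2,1)$.*

These are conditions of the type used in [22], imposed uniformly in $T$. The condition $\nabla L_i(\beta^*)=0$ says that the common reward model is correct at every agent. No margin condition is assumed.

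Let $c_\alpha(\varepsilon)$ be the infimum of those $c$ for which

$$\limsup_{T\to\infty}P(|\mathcal T_{i,T}|>c)\le\alpha\quad\text{for every experiment and every agent } i .$$

Define $c^{\rm g}_\alpha(\varepsilon)\le c_\alpha(\varepsilon)$ in the same way, using only experiments run with the ε-greedy policy.

For a continuous path $N$ on $[0,H]$, put

$$\mathcal T(N)=N_H\Big[\frac1H\int_0^H\Big(N_s-\frac sHN_H\Big)^2ds\Big]^{-1/2}.$$

This functional is unchanged by rescaling time or space. Let $\mathcal N_R$ be the class of continuous martingales on $[0,1]$ with $N_0=0$ and $ds\le d\langle N\rangle_s\le R\,ds$. The next two lemmas reduce our problem to this class.

**Lemma 2.1 (Linearization).** *Let $\Xi_t=-\sum_{k\le t}\sum_jw^\top U^{-1}g_{j,k}(\beta^*)$. In every experiment and for every $i$,*

$$(C_{i,T}-\Xi_T)^2+\frac1T\sum_{t=1}^T(C_{i,t}-\Xi_t)^2=o_p(T).$$

*Proof.* See Section 5.2. □

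**Lemma 2.2 (Martingale Limit).** *In every experiment, each subsequence has a further subsequence along which $\Xi_{\lfloor sT\rfloor}/(\varsigma\sqrt T)$ and its predictable variation converge jointly in distribution to $(N,\langle N\rangle)$ for some $N\in\mathcal N_R$. Along it, $\mathcal T_{i,T}\Rightarrow\mathcal T(N)$ for every $i$.*

*Proof.* See Section 5.3. □

## 3 Uniform Statistical Inference

Both bounds are expressed through one family of distributions. Let $J$ be a closed interval with endpoints $-\infty<y_-\le0<y_+\le\infty$ and length $b$. Let $\xi$ have the density $p_J$ proportional to $e^{-2y}$ on $J$. Direct integration gives

$$\operatorname{Var}\xi=V(b):=\frac14\Big(1-\frac{b^2}{\sinh^2b}\Big),\qquad \frac{p_J(y_-)+p_J(y_+)}2=\coth b, \tag{3.1}$$

with the limiting values when $b=\infty$. For finite $b$, let $J_b$ be the interval of length $b$ for which $\mathbb E\xi=0$. Define

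$$\chi=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)},\qquad h(b)=\frac{3\sqrt3}4V(b)^{1/6}(\chi\coth b)^{4/3},$$

$$h_*=\inf_{0<b<\infty}h(b),\qquad h_{\rm g}=\frac{3\sqrt3}4\Big(\frac5{16}\Big)^{1/6}\chi^{4/3}.$$

Here $\chi\approx0.478$. Since $h(0+)=\infty$ and $h(\infty)\approx0.385$, we have $0<h_*<0.4$.

### 3.1 Upper Bound

The statistic $\mathcal T(N)$ is large when $N$ stays close to a sloping line. We first bound the probability of this event for a prescribed line. The inner part of our test function comes from the smooth-fit solution of an ergodic singular control problem, as in Karatzas [12] and Harrison and Taksar [11].

**Proposition 3.1.** *Let $R\ge12^3$, $\vartheta=3R^{-1/3}$ and $\delta,\tau,H>0$. Suppose that $Z_s=Z_0+N_s-s$, where $N$ is a continuous martingale with $N_0=0$ and $\delta\,ds\le d\langle N\rangle_s\le R\delta\,ds$. Then, conditionally on the information at time $0$,*

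$$P\Big(\frac1H\int_0^HZ_s^2\,ds\le\tau^2,\ |Z_H|\le\tau\Big)\le2\exp\Big\{-\big(2-(1-\vartheta)^{-4}\big)\frac{h_*H}{\tau R^{1/3}}\Big\}.$$

*Proof.* Replacing $Z_s$ by $Z_{\delta s}/\delta$ preserves $H/\tau$, so we may take $\delta=1$. We construct a supermartingale in three steps.

*Step (i): parameters.* For $J_b=[y_-,y_+]$, put $B=\frac18(y_+^2-y_-^2)\coth b$ and $V=V(b)$. By Lemma 5.2, we can choose $b$ with $V+B=\tau^2$. Set

$$I=\frac{h_*}{\tau R^{1/3}},\qquad k=\frac43I\tanh b,\qquad\lambda=\frac I{3B},\qquad\lambda'=\frac{\lambda}{(1-\vartheta)^4}.$$

Then $\lambda(y_+^2-y_-^2)=2k$. Lemma 5.2 also gives $\tau^2\le3B$ and $b\le5\tau$, so

$$\lambda\tau^2\le I,\qquad k\tau\le\vartheta/5,\qquad kb\le\vartheta\le1/4. \tag{3.2}$$

The arithmetic–geometric mean inequality gives $\frac{3\sqrt3}2\sqrt VB\le\tau^3$. Together with $h_*\le h(b)$, this yields

$$\frac{Rk^4}{8\chi^4\lambda}=\frac{32}{27}\,\frac{h_*^3B}{\tau^3(\chi\coth b)^4}\le\frac{3\sqrt3}2\,\frac{\sqrt VB}{\tau^3}\le1. \tag{3.3}$$

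We shall find $\Lambda>0$ and a $C^2$ function $\phi:\mathbb R\to(0,1]$ such that

$$\tfrac a2\phi''(z)-\phi'(z)\le(\lambda'z^2-\Lambda)\phi(z)\qquad\text{for all }z\in\mathbb R,\ a\in[1,R]. \tag{3.4}$$

*Step (ii): inside $J_b$.* Define $f$ by

$$f(y_-)=-k,\qquad f'(z)=-4\lambda e^{2z}\int_{y_-}^zye^{-2y}\,dy .$$

Since $\mathbb E\xi=0$, the derivative $f'$ is nonnegative on $J_b$ and vanishes at both endpoints. Differentiation shows that

$$-\tfrac12f'(z)+f(z)=\lambda z^2-\Lambda \tag{3.5}$$

for a constant $\Lambda$. At the endpoints we obtain $\lambda y_\pm^2-\Lambda=f(y_\pm)=\pm k$. The left side of (3.5), multiplied by $p_{J_b}$, equals $-\frac12(fp_{J_b})'$. Integrating and using (3.1), we find

$$\Lambda=\lambda V+k\coth b=\lambda\tau^2+I. \tag{3.6}$$

On $J_b$, let $\phi'=-f$ and $\max\phi=1$. Then $\phi$ is concave there, and $1-\vartheta\le\phi\le1$ by (3.2). For $a\ge1$, the left side of (3.4) is at most $\lambda z^2-\Lambda$, which is at most $(\lambda'z^2-\Lambda)\phi$.

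*Step (iii): outside $J_b$.* With $\Phi$ as in Lemma 5.1, put

$$\phi(y_\pm\pm x)=\phi(y_\pm)\Phi(\omega_\pm x),\qquad\omega_\pm=\frac k{\chi\phi(y_\pm)},\qquad x\ge0 .$$

The first derivatives match at $y_\pm$, and the second derivatives vanish there. Hence $\phi\in C^2$, and $|\phi'|\le k$ on $\mathbb R$. By Lemma 5.1 and (3.3),

$$\frac{a\phi''}{2\phi}=\frac{a\omega_\pm^4x^2}8\le\lambda'x^2 .$$

If $z=y_--x$, then $z^2\ge x^2+y_-^2$ and $-\phi'/\phi\le-k=\lambda y_-^2-\Lambda$. This gives (3.4).

If $z=y_++x$, then $-\phi'/\phi\le k/(1-\vartheta)+\omega_+^2x/2$. From $\lambda y_+^2=\Lambda+k$ we get $\lambda'y_+^2-\Lambda\ge k/(1-\vartheta)$. Moreover, $\lambda y_+^2\ge2k$, $y_+\le b\le1/(4k)$ and $\omega_+\le3k$, so $2\lambda'y_+\ge16k^2\ge\omega_+^2/2$. Expanding $z^2$ gives (3.4) again.

By Itô's formula and (3.4), the process $\phi(Z_s)\exp\{\Lambda s-\lambda'\int_0^sZ^2\}$ is a nonnegative supermartingale that starts at a value at most $1$. On the event in the statement, $\phi(Z_H)\ge\phi(0)-k\tau\ge1/2$. Markov's inequality therefore bounds its probability by $2\exp\{-H(\Lambda-\lambda'\tau^2)\}$. Finally, (3.2) and (3.6) give $\Lambda-\lambda'\tau^2\ge(2-(1-\vartheta)^{-4})I$. □

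The line in $\mathcal T(N)$ has the random slope $N_1$. A short initial piece of the path locates this slope among a bounded number of candidates, which avoids any loss in the exponent.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there are constants $C_\eta$ and $R_\eta$ such that, for all $R\ge R_\eta$, $N\in\mathcal N_R$ and $c>0$,*

$$P(|\mathcal T(N)|\ge c)\le C_\eta\exp\{-(1-\eta)h_*\,c\,R^{-1/3}\}. \tag{3.7}$$

*Consequently, there is an absolute constant $C$ with $c_\alpha(\varepsilon)\le CR^{1/3}\log(2/\alpha)$ for all $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$.*

*Proof.* Fix $\theta\in(0,1/2)$ and put $D=2\sqrt{3/\theta^3}$. By enlarging $C_\eta$, we may assume $c\ge2D$. Consider the slopes $v=\pm(1+\theta/c)^j$ for $j\in\mathbb Z$, and set

$$Z^v_s=\frac{N_s}v-s,\qquad\hat v=\frac3{\theta^3}\int_0^\theta sN_s\,ds,\qquad E_v=\Big\{\Big|\frac{\hat v}v-1\Big|\le\frac Dc\Big\}.$$

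Each $E_v$ is determined at time $\theta$. The number of these events that can occur together is at most

$$1+\frac{\log\{(1+D/c)/(1-D/c)\}}{\log(1+\theta/c)}\le1+\frac{6D}\theta .$$

Suppose that $|\mathcal T(N)|\ge c$. Then $N_1\neq0$, and some $v$ satisfies $1-\theta/c\le N_1/v\le1$. For this $v$, the triangle inequality gives

$$|Z^v_1|\le\frac\theta c,\qquad\Big(\int_0^1(Z^v_s)^2ds\Big)^{1/2}\le\frac{1+\theta}c .$$

Since $\hat v/v-1=3\theta^{-3}\int_0^\theta sZ^v_s\,ds$, the Cauchy–Schwarz inequality shows that $E_v$ occurs.

Apply Proposition 3.1 to $Z^v$ on $[\theta,1]$, with $\delta=v^{-2}$, $H=1-\theta$ and $\tau=(1+\theta)/(c\sqrt{1-\theta})$. Multiplying by the indicator of $E_v$, taking expectations and summing over $v$, we obtain

$$P(|\mathcal T(N)|\ge c)\le2\Big(1+\frac{6D}\theta\Big)\exp\Big\{-\frac{(1-\theta)^{3/2}}{1+\theta}\big(2-(1-3R^{-1/3})^{-4}\big)\frac{h_*c}{R^{1/3}}\Big\}.$$

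Taking $\theta$ small and $R_\eta$ large proves (3.7). The last assertion follows from (3.7) with $\eta=1/2$, from Lemma 2.2, and from the fact that $\mathcal N_R$ increases with $R$. □

Theorem 3.1 may be compared with studentizing by the quadratic variation, which is the quantity that a plug-in method estimates. By a time change, $|N_1|/\langle N\rangle_1^{1/2}\le\sup_{1\le s\le R}|W_s|/\sqrt s$ for a Brownian motion $W$. Splitting $[1,R]$ dyadically gives the classical tail bound $2(1+\log_2R)e^{-c^2/4}$. That statistic therefore needs a critical value of order at most $\sqrt{\log\log R}$. We next show that random scaling really needs order $R^{1/3}$.

### 3.2 Lower Bound

Consider a new treatment that competes with standard treatments of known mean. There is no context, $d=w=1$, and

$$\mu_i(1;\beta)=\beta,\qquad\mu_i(a;\beta)=1/2\quad(a\ge2).$$

The loss is $\frac12(y-\mu_i)^2$. The reward errors are i.i.d., independent of the arm, centered and bounded by $1/4$, with variance $\sigma^2>0$. Thus $U=n/K$ and $\varsigma^2=\sigma^2/(n\pi_+)$. For $H>0$, let

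$$\beta^*=\frac12-\varsigma\sqrt{\frac HT},\qquad Z_{i,t}=\frac1\varsigma\sqrt{\frac HT}\sum_{k=1}^t\Big(\beta_{i,k}-\frac12\Big). \tag{3.8}$$

Assumption 2.1 holds for this model. Under the *$J$-policy*, agent $i$ favors arm 1 if $Z_{i,t-1}\in J$ and favors another arm otherwise. For $J=[0,\infty)$ this is the ε-greedy policy, up to ties and the first round, neither of which affects the proofs.

The corresponding diffusion is

$$dZ_s=-ds+\sqrt{a(Z_s)}\,dW_s,\qquad a=1\text{ on }J,\quad a=R\text{ off }J. \tag{3.9}$$

Its coefficients are bounded and measurable, and $a\ge1$. It therefore has a unique law from each starting point [13, Theorem 5.5.15] and is Markov. For a half-line $J$, it is the oscillating Brownian motion of [14] with a drift.

**Lemma 3.1 (Diffusion Limit).** *In the model (3.8) under the $J$-policy, every agent satisfies $\mathcal T_{i,T}\Rightarrow\mathcal T_{R,H}:=\mathcal T\big((Z_s+s)_{s\le H}\big)$ as $T\to\infty$, where $Z$ solves (3.9) with $Z_0=0$.*

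*Proof.* See Section 5.4. □

Let $G_1,G_2$ be standard normal variables, with $G_1,G_2,\xi$ independent, and put

$$S=\frac{(\chi\coth b)^4}{G_1^4G_2^2}.$$

Two applications of $\mathbb Ee^{-\lambda/G_1^2}=e^{-\sqrt{2\lambda}}$ give

$$\mathbb Ee^{-\lambda S}=\exp\{-(8\lambda)^{1/4}\chi\coth b\}, \tag{3.10}$$

so $S$ is a positive stable variable of index $1/4$.

**Proposition 3.2.** *Fix $J$ and $u>0$, and let $H=uR^{1/3}$. Let $Z$ solve (3.9) from a starting point in $J$ that stays bounded as $R\to\infty$. Then*

$$\Big(\frac1H\int_0^HZ_s\,ds,\ \frac1{H^2}\int_0^HsZ_s\,ds,\ \frac1H\int_0^HZ_s^2\,ds,\ Z_H\Big)\Rightarrow\Big(\mathbb E\xi,\ \frac{\mathbb E\xi}2,\ \mathbb E\xi^2+u^3S,\ \xi\Big). \tag{3.11}$$

*Proof.* Write $Z=Z^0-Z^-+Z^+$, where $Z^0$ is the point of $J$ nearest to $Z$, $Z^-=\max(y_--Z,0)$ and $Z^+=\max(Z-y_+,0)$. If $y_+=\infty$, omit all terms with superscript $+$. Let $\tau^0_s,\tau^-_s,\tau^+_s$ be the times spent in, below and above $J$ up to time $s$.

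The martingale parts accumulated in these three regions are orthogonal. By Knight's theorem, orthogonal continuous martingales are time changes of independent Brownian motions, possibly on an enlarged space [21, Section V.1]. Tanaka's formula and Brownian scaling therefore give independent standard Brownian motions $W^0,W^-,W^+$ with

$$Z^0_s=Z_0+W^0(\tau^0_s)-\tau^0_s+L^-_s-L^+_s,\qquad Z^\pm_s=HW^\pm(R\tau^\pm_s/H^2)\mp\tau^\pm_s+L^\pm_s .$$

Here $L^\pm$ is half the local time of $Z$ at $y_\pm$. Uniqueness in the Skorokhod reflection problem gives two representations:

- $Z^0_s=\Upsilon^0(\tau^0_s)$ and $L^\pm_s=l^\pm(\tau^0_s)$, where $\Upsilon^0$ is $Z_0+W^0(t)-t$ reflected in $J$, with boundary terms $l^\pm$.
- $Z^\pm_s=H\Upsilon^\pm(R\tau^\pm_s/H^2)$ and $L^\pm_s=Hk^\pm(R\tau^\pm_s/H^2)$, where $\Upsilon^\pm$ is $W^\pm(t)\mp Ht/R$ reflected at $0$, with boundary term $k^\pm$.

The process $\Upsilon^0$ is ergodic with limiting density $p_J$, and $l^\pm(t)/t\to q_\pm:=p_J(y_\pm)/2$ [10, Chapter 5]. These limits hold uniformly over bounded starting points, because copies driven by the same noise meet when the upper one reaches $y_-$.

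Put $t^\pm=R\tau^\pm_H/H^2$. We have $k^\pm(t^\pm)\le l^\pm(H)/H=O_p(1)$, while $k^\pm(t)$ differs from $\max_{r\le t}(-W^\pm(r))$ by at most $Ht/R$. Since $H/R\to0$, it follows that $t^\pm=O_p(1)$. Hence

$$H-\tau^0_H=O_p(H^2/R)=o_p(1),\qquad k^\pm(t^\pm)=q_\pm+o_p(1). \tag{3.12}$$

Brownian first passage times are almost surely continuous at a fixed level. Thus $t^\pm=\sigma^\pm+o_p(1)$, where $\sigma^\pm$ is the time at which $W^\pm$ first reaches $-q_\pm$. Let $\widetilde\Upsilon^\pm$ be the reflection of $W^\pm$ at $0$, with boundary term $\widetilde k^\pm$, and put $S^\pm=\int_0^{\sigma^\pm}(\widetilde\Upsilon^\pm)^2$. Then

$$\frac1H\int_0^H(Z^\pm)^2=\frac{H^3}R\int_0^{t^\pm}(\Upsilon^\pm)^2=u^3S^\pm+o_p(1),\qquad\frac1H\int_0^HZ^\pm=o_p(1). \tag{3.13}$$

Let $\omega=(8\lambda)^{1/4}$. By Lemma 5.1 and Itô's formula,

$$\Phi(\omega\widetilde\Upsilon^\pm_t)\exp\Big\{\chi\omega\widetilde k^\pm_t-\lambda\int_0^t(\widetilde\Upsilon^\pm)^2\Big\}$$

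is a bounded martingale up to time $\sigma^\pm$. Optional stopping gives $\mathbb Ee^{-\lambda S^\pm}=e^{-\chi\omega q_\pm}$. By (3.1) and (3.10), the sum $S^-+S^+$ has the law of $S$. It is independent of $W^0$.

By (3.12) and ergodicity, $H^{-1}\int_0^H(Z^0)^2\to\mathbb E\xi^2$ and $H^{-1}\int_0^{rH}Z^0\to r\,\mathbb E\xi$ in probability. The second limit is uniform in $r\in[0,1]$ because $Z^0$ is bounded below. Integration by parts then gives $H^{-2}\int_0^HsZ^0_s\,ds\to\mathbb E\xi/2$. Together with (3.13) and

$$Z^2=(Z^0)^2+(Z^-)^2+(Z^+)^2-2y_-Z^-+2y_+Z^+,$$

this treats the first three coordinates.

Finally, (3.12) gives $Z^0_H=\Upsilon^0(H)+o_p(1)$, and $\Upsilon^0(H)\Rightarrow\xi$ is a function of $W^0$. Since $\xi$ has no mass on $\partial J$, we have $Z_H=Z^0_H$ with probability tending to one. This proves the joint convergence. □

Put $Q(y)=\mathbb E\xi^2-y\,\mathbb E\xi+y^2/3$. The squared denominator of $\mathcal T_{R,H}$ is

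$$\frac1H\int_0^HZ_s^2\,ds-\frac{2Z_H}{H^2}\int_0^HsZ_s\,ds+\frac{Z_H^2}3, \tag{3.14}$$

and its numerator is $H+Z_H$.

**Theorem 3.2.** *Run Algorithm 1 with the ε-greedy policy in the model (3.8), with $H=uR^{1/3}$. As $T\to\infty$ and then $\varepsilon\to0$, every agent satisfies*

$$R^{-1/3}\,\mathcal T_{i,T}\Rightarrow u\Big[\frac5{16}+\frac13\Big(\xi-\frac34\Big)^2+\frac{u^3\chi^4}{G_1^4G_2^2}\Big]^{-1/2},$$

*where $\xi$ is exponential with mean $1/2$. In particular, the coverage of the interval with any fixed critical value tends to zero. For each fixed $\alpha\in(0,1)$, both $c^{\rm g}_\alpha(\varepsilon)$ and $c_\alpha(\varepsilon)$ have exact order $\varepsilon^{-1/3}$ as $\varepsilon\to0$.*

*Proof.* By Lemma 3.1, Proposition 3.2 and (3.14), the limit is $u\{Q(\xi)+u^3S\}^{-1/2}$. For $J=[0,\infty)$ we have $\mathbb E\xi=\mathbb E\xi^2=1/2$, so $Q(y)=\frac5{16}+\frac13(y-\frac34)^2$. The limit is almost surely positive. Hence the coverage tends to zero and $\liminf_{\varepsilon\to0}R^{-1/3}c^{\rm g}_\alpha(\varepsilon)>0$. Theorem 3.1 supplies the upper bound. □

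The proof explains the cube root. When the estimate falls below the standard, arm 1 is pulled rarely and its weights become large. The resulting noise usually carries the estimate back quickly, so the policy acts as a reflecting barrier. During time $H$, the largest excursions below the barrier have depth of order $H$ and duration of order $H^2/R$. They add only about $H^3/R$ to (3.14), so the numerator can grow to $R^{1/3}$ before the denominator reacts. In units of $\varsigma/\sqrt T$, the estimate is then wrong by order $R^{1/6}$, while the usual interval has length of order $R^{-1/6}$.

We now identify the leading constant.

**Theorem 3.3.** *As $\varepsilon\to0$ and $\alpha\to0$, at arbitrary relative speeds,*

$$\frac{c_\alpha(\varepsilon)}{(K/\varepsilon)^{1/3}\log(1/\alpha)}\to\frac1{h_*},\qquad\liminf\frac{c^{\rm g}_\alpha(\varepsilon)}{(K/\varepsilon)^{1/3}\log(1/\alpha)}\ge\frac1{h_{\rm g}} .$$

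*Proof.* Note that $R\sim K/\varepsilon$. The upper limit for $c_\alpha(\varepsilon)$ follows from (3.7) and Lemma 2.2.

For the lower limits, we treat two cases together:

- $J=J_b$, $y_0=0$, $Q_0=V(b)$ and $\bar h=h(b)$;
- $J=[0,\infty)$, $y_0=3/4$, $Q_0=5/16$ and $\bar h=h_{\rm g}$.

In both cases $Q(y_0)=Q_0$ and $\bar h=\frac{3\sqrt3}4Q_0^{1/6}(\chi\coth b)^{4/3}$.

Fix $u>0$ and $\eta\in(0,1)$ with $[y_0-\eta,y_0+\eta]\subset J$. Divide time into blocks of length $uR^{1/3}$. Let $(A_1,A_2,A_3,A_4)$ be the four statistics in (3.11), computed within a block with time measured from its start. Call the block *good* if

$$|A_1-\mathbb E\xi|<\eta,\qquad|A_2-\mathbb E\xi/2|<\eta,\qquad A_3<\mathbb E\xi^2+2Q_0,\qquad|A_4-y_0|<\eta .$$

Put $p(u)=P(|\xi-y_0|<\eta)\,P(u^3S<2Q_0)$. By Proposition 3.2, for all large $R$ a block is good with probability at least $p(u)/2$, from every starting point in $\{0\}\cup[y_0-\eta,y_0+\eta]$. By the Markov property, the first $m$ blocks are all good with probability at least $(p(u)/2)^m$.

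Let $H=muR^{1/3}$. On that event,

$$\frac1{H^2}\int_0^HsZ_s\,ds=\frac1{m^2}\sum_{j=0}^{m-1}\big(jA_1^{(j)}+A_2^{(j)}\big)$$

is within $\eta$ of $\mathbb E\xi/2$. Hence (3.14) is at most $3Q_0+C\eta$, with $C$ absolute, and

$$\mathcal T_{R,H}\ge\frac{muR^{1/3}-1}{\sqrt{3Q_0+C\eta}}. \tag{3.15}$$

Take the largest $m$ with $(p(u)/2)^m>\alpha$. By Lemma 3.1, no critical value below the right side of (3.15) is valid for the $J$-policy. The lower limit in question is therefore at least

$$\frac u{\log(2/p(u))\sqrt{3Q_0+C\eta}}. \tag{3.16}$$

In polar coordinates, $G_1^4G_2^2=(2\mathsf E)^3\cos^4\Theta\sin^2\Theta$, where $\mathsf E$ is standard exponential and $\Theta$ is an independent uniform angle. The angular factor has maximum $4/27$, so $-\log P(G_1^4G_2^2>x^3)\sim3\cdot2^{-5/3}x$ as $x\to\infty$. It follows that

$$-\log p(u)\sim\frac34\,u\,(\chi\coth b)^{4/3}Q_0^{-1/3}=\frac{\bar h\,u}{\sqrt{3Q_0}}\qquad(u\to\infty).$$

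Letting $u\to\infty$ and then $\eta\to0$ in (3.16) gives $1/\bar h$. The half-line yields the bound for $c^{\rm g}_\alpha(\varepsilon)$. Taking the supremum over $b$ yields the bound for $c_\alpha(\varepsilon)$. □

Theorems 3.2 and 3.3 do not contradict the fixed-model limit in [22], because $\beta^*$ in (3.8) moves with $T$. They show that, for small $\varepsilon$, every long horizon has parameter values at which that limit is misleading.

One agent is enough to distort all the intervals. Suppose that $n-1$ agents always favor arm 1 and the remaining agent follows the $J_b$-policy, with correct data and correct weights. The same proofs apply with $R$ replaced by $1+(R-1)/n$.

The ε-greedy example does rely on an asymmetry between the arms. If two arms both have unknown means, with error variances $\sigma_1^2\ge\sigma_2^2$, then the variance ratio for their contrast is $(R\sigma_1^2+\sigma_2^2)/(\sigma_1^2+R\sigma_2^2)$. This has order $R$ when $\sigma_2^2=O(\sigma_1^2/R)$, and it equals $1$ when the variances agree.

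## 4 Numerical Results

Table 1 evaluates the formula for $h$; no simulation is involved.

Table 1: The exponent $h(b)$

| $b$ | 1 | 1.5 | 2 | 2.3 | 3 | $\infty$ |
|---|---|---|---|---|---|---|
| $h(b)$ | 0.447 | 0.393 | 0.381 | 0.380 | 0.382 | 0.385 |

Numerically, the minimum is $h_*\approx0.380$, near $b=2.3$, and $h_{\rm g}\approx0.400$. The constants in Theorem 3.3 are thus $1/h_*\approx2.63$ and $1/h_{\rm g}\approx2.50$. For the class of ε-greedy experiments, we have located the leading constant only between these two values. Both are asymptotic in $\varepsilon$ and $\alpha$, and they should not be read as calibrated critical values for a moderate exploration rate.

## 5 Appendix

### 5.1 Useful Inequalities

**Lemma 5.1.** *For $x\ge0$, let $\Phi(x)$ be the multiple of $e^{-x^2/4}\int_0^\infty t^{-1/2}e^{-xt-t^2/2}dt$ with $\Phi(0)=1$. Then*

$$\Phi''=\frac{x^2}4\Phi,\qquad\Phi'(0)=-\chi,\qquad\chi\le-\frac{\Phi'}\Phi\le\chi+\frac x2,\qquad|\Phi'|\le\chi .$$

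*Proof.* The function $\Phi$ is a multiple of the parabolic cylinder function $D_{-1/2}$, which gives the differential equation. Put $r=-\Phi'/\Phi$. Then $r(x)-x/2$ is the mean of the density proportional to $t^{-1/2}e^{-xt-t^2/2}$. This mean is positive, decreases in $x$, and equals $\chi$ at $0$. Hence $r\le\chi+x/2$ and $r'=r^2-x^2/4>0$. The last bound holds because $\Phi$ is convex and decreasing. □

**Lemma 5.2.** *For $J_b=[y_-,y_+]$, let $B(b)=\frac18(y_+^2-y_-^2)\coth b$. Then $V(b)\le b^2/12\le2B(b)$, and $V+B$ takes every positive value.*

*Proof.* Put $q=b\coth b$. The condition $\mathbb E\xi=0$ means $y_++y_-=q-1$, so $B=q(q-1)/8$. Thus $V+B$ is continuous, with limits $0$ and $\infty$ at the two ends of $(0,\infty)$.

Differentiating $\coth b-1/b=\sum_{j\ge1}2b/(b^2+\pi^2j^2)$ gives $4V/b^2\le\sum_j2/(\pi^2j^2)=1/3$. Therefore $q^2-1=b^2-4V\ge2b^2/3$, and $8B\ge(q^2-1)/2\ge b^2/3$. □

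### 5.2 Proof of Lemma 2.1

*Proof.* We adapt the averaging arguments of [20, 22], with constants that are independent of $T$ but may depend on $\varepsilon$. The weights give $\mathbb E[g_{i,t}(\beta)\mid\mathcal F_{t-1}]=\nabla L_i(\beta)$. Since the policy is ε-exploring, the moment bounds of Assumption 2.1(ii) hold conditionally for $g_{i,t}$, with a larger constant.

Stack the errors $\beta_{i,t}-\beta^*$ into $\Delta_t$. Let $\hat\Delta_t$ be their average, and put $\Delta_t^\perp=\Delta_t-\mathbf 1\otimes\hat\Delta_t$. Assumptions 2.1 and 2.2 give

$$\begin{aligned}\mathbb E[\|\Delta_t\|^2\mid\mathcal F_{t-1}]\le{}&\|\Delta_{t-1}\|^2-\rho\|\Delta^\perp_{t-1}\|^2-2\mu\gamma_t\|\hat\Delta_{t-1}\|^2\\&+C\gamma_t\|\Delta^\perp_{t-1}\|\|\Delta_{t-1}\|+C\gamma_t^2(1+\|\Delta_{t-1}\|^2).\end{aligned}$$

By Young's inequality, the right side is at most $(1-\mu\gamma_t/n)\|\Delta_{t-1}\|^2+C\gamma_t^2$ for large $t$. Induction gives $\mathbb E\|\Delta_t\|^2=O(\gamma_t)$. It follows that $\|\Delta^\perp_t\|_{L^2}\le(1-\rho)\|\Delta^\perp_{t-1}\|_{L^2}+C\gamma_t$, and hence $\|\Delta^\perp_t\|_{L^2}=O(\gamma_t)$.

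Averaging the update over the agents yields

$$\frac n{\gamma_t}(\hat\Delta_{t-1}-\hat\Delta_t)=U\hat\Delta_{t-1}+\sum_jg_{j,t}(\beta^*)+\zeta_t+\eta_t, \tag{5.1}$$

where

$$\zeta_t=\sum_j\{g_{j,t}(\beta_{j,t-1})-g_{j,t}(\beta^*)-\nabla L_j(\beta_{j,t-1})\},\qquad\eta_t=\sum_j\nabla L_j(\beta_{j,t-1})-U\hat\Delta_{t-1}.$$

The $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|^2=O(\gamma_t)$, and $\mathbb E\|\eta_t\|=O(\gamma_t)$. Sum (5.1) up to any $t\le T$. The error terms are bounded as follows, uniformly in $t$:

- By summation by parts, the left side has $L^2$ norm $O(T^{\kappa/2})$.
- The sum of the $\zeta_k$ has $L^2$ norm $O(T^{(1-\kappa)/2})$.
- The sum of the $\eta_k$ is bounded by $\sum_{k\le T}\|\eta_k\|=O_p(T^{1-\kappa})$.
- Replacing $\sum_{k\le t}\hat\Delta_{k-1}$ by $\sum_{k\le t}(\beta_{i,k}-\beta^*)$ costs $O(T^{1-\kappa})$ in $L^2$.

All these rates are $o(\sqrt T)$. Multiplying by $w^\top U^{-1}$, whose norm is at most $1/\mu$, proves the lemma. □

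### 5.3 Proof of Lemma 2.2

*Proof.* Since $\nabla L_j(\beta^*)=0$ and the agents are conditionally independent, $\Xi$ is a martingale with

$$\operatorname{Var}(\Xi_t-\Xi_{t-1}\mid\mathcal F_{t-1})=\sum_j\mathbb E^r\frac{\{w^\top U^{-1}\nabla\ell_j(\beta^*;O_j)\}^2}{K\pi_{j,t-1}(A_j\mid X_j)}\in[\varsigma^2,R\varsigma^2]. \tag{5.2}$$

Let $N^T$ and $A^T$ be the linear interpolations, at the times $t/T$, of $\Xi_t/(\varsigma\sqrt T)$ and of its predictable variation. The increments of $\Xi$ have bounded fourth moments, so Burkholder's inequality gives $\mathbb E|N^T_s-N^T_{s'}|^4\le C|s-s'|^2$. By (5.2), $A^T$ has slope in $[1,R]$. Hence $(N^T,A^T)$ is tight in $C([0,1];\mathbb R^2)$.

For any subsequential limit $(N,A)$, uniform integrability shows that $N$ and $N^2-A$ are martingales. Thus $A=\langle N\rangle$ and $N\in\mathcal N_R$. The path $N$ has positive quadratic variation and so is not linear, which makes the denominator of $\mathcal T(N)$ almost surely positive. Lemma 2.1 and the continuous mapping theorem give $\mathcal T_{i,T}\Rightarrow\mathcal T(N)$. □

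### 5.4 Proof of Lemma 3.1

*Proof.* For $s\in[0,H]$, put

$$Z^T_s=\varsigma^{-1}\sqrt{H/T}\;\Xi_{\lfloor sT/H\rfloor}-s,\qquad Z^T_{i,s}=Z_{i,\lfloor sT/H\rfloor},$$

and let $A^T$ be the predictable variation of the martingale part of $Z^T$. Lemma 2.1 and (3.8) give $\int_0^H(Z^T_{i,s}-Z^T_s)^2ds=o_p(1)$ for every $i$.

By Lemma 2.2, along subsequences $(Z^T,A^T)\Rightarrow(Z,A)$, where $Z_s+s$ is a continuous martingale with quadratic variation $A$ and $dA_s\ge ds$. By the occupation formula, $Z$ spends zero Lebesgue time on $\partial J$.

In (5.2), the conditional variance is $\varsigma^2$ when all agents favor arm 1 and is $R\varsigma^2$ when all favor other arms. Thus, for every $\eta>0$,

$$\begin{aligned}\sup_{s\le H}\Big|A^T_s-\int_0^sa(Z^T_r)\,dr\Big|\le{}&R\,\operatorname{Leb}\{r:\operatorname{dist}(Z^T_r,\partial J)\le\eta\}\\&+R\sum_i\operatorname{Leb}\{r:|Z^T_{i,r}-Z^T_r|>\eta\}+o(1).\end{aligned}$$

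The right side vanishes in probability as $T\to\infty$ and then $\eta\to0$. The map $z\mapsto\int_0^\cdot a(z_r)\,dr$ is continuous at paths that spend zero time on $\partial J$. Hence $A_s=\int_0^sa(Z_r)\,dr$, and $Z$ is a weak solution of (3.9).

Uniqueness in law identifies every subsequential limit. The conclusion follows from Lemma 2.2 and the scale invariance of $\mathcal T$. □
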